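# Macro Plans Can Replace Random Walks When Actions Do Not Merge States

Claude

*Autonomous unpublished manuscript*

## Abstract

A macro plan describes a long action sequence by a small grammar. Small macro plans are usually derived from structure in the instance, such as recurring subproblems. We show that one condition on the actions can take the place of such structure, namely that no action merges states. Consider a system with $N$ states and $d$ always applicable, non-merging actions, in which a random walk of $\tau$ steps meets the goal with probability at least $1/2$ from every state and starting time. We construct, at random and without inspecting the system, a macro plan of size $d\cdot\mathrm{polylog}(dN\tau)$ and length $\tau^2\cdot\mathrm{polylog}(dN\tau)$ that with high probability meets the goal from every initial state. The actions need not have inverses and may be stochastic. They may even change arbitrarily at every step, provided the changes are fixed before the plan is drawn. In particular, every solvable planning instance whose actions are bijections has a polynomial-size macro plan, although plan existence is **PSPACE**-complete for this class. The condition is sharp: exponential size can be necessary even if no action sequence merges more than two states. Finally, we answer a question of Bäckström and Jonsson by showing that reversible STRIPS instances do not always have compact random-access plan representations, unless the polynomial hierarchy collapses.

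## 1. Introduction

A grammar is one of the simplest ways to represent a long sequence compactly. It names a block of symbols, uses the name inside larger blocks, and so on. In planning, the blocks are called macros and the grammar is called a macro plan. A macro plan has no parameters, no tests and no access to the current state. This makes it easy to store and to execute, but it also makes it a weak form of representation.

The classical positive results on macros exploit decomposition. Korf (1985) builds macro tables for puzzles whose variables can be solved one after another. Giménez and Jonsson (2008) and Jonsson (2009) obtain polynomial-size macro plans for several classes with restricted causal graphs. In these cases a macro is useful because it solves a subproblem that occurs many times. Group theory provides a result of another kind. Every element of a finite group $\Gamma$ can be obtained from any generating set by $O(\log^2|\Gamma|)$ multiplications and inversions (Babai & Szemerédi, 1984). However, actions that permute the $2^n$ states of an $n$-bit system can generate a group of order $(2^n)!$, and the bound is then exponential in $n$.

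Bäckström and Jonsson (2012) studied compact plan representations systematically. They showed that STRIPS instances do not in general have polynomial-size macro plans unless the polynomial hierarchy collapses, and they asked for criteria telling when such plans exist. For reversible instances they gave a compact sequential representation, which they likened to a derandomized random walk. They left open whether these instances also have compact representations with random access.

A random walk needs no decomposition, no inverse actions and no knowledge of the state. It can also cope with noise and with a changing environment. On the other hand, the sequence it produces is incompressible. We ask when a macro plan can do the same job. Our main result is that it can whenever the actions are always applicable and do not merge states. The result holds even if the effects of the actions change at every step, so that two occurrences of the same macro have unrelated effects. Thus compact macro plans do not depend on subproblems recurring, or on anything being possible to undo.

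We proceed as follows. Section 2 fixes the models and states the one concentration inequality that we use. Section 3 states and proves the main theorem. Section 4 applies it to bijective actions, to stochastic actions and to changing environments. Section 5 shows that the theorem fails if a single scratch bit can be erased, and it settles the question about reversible instances under the assumption that the polynomial hierarchy does not collapse. Section 6 discusses related work and open questions.

## 2. Preliminaries

We first fix the matrix notation, then the planning models, and last the probabilistic tool.

### 2.1 General Notation and Terminology

All matrices are real, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. A *contraction* is a square matrix $g$ with $\|g\|\le 1$. For a contraction $g$ we define

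$$L(g)=2I-g-g^\top=(I-g)^\top(I-g)+(I-g^\top g). \tag{1}$$

Both terms on the right are positive semidefinite, and $L(g)\preceq 4I$. We will use the identity $\|X^\top X\|=\|XX^\top\|=\|X\|^2$ freely. We also use Schur's test: if a nonnegative matrix has row sums at most $a$ and column sums at most $b$, then its norm is at most $\sqrt{ab}$.

### 2.2 Planning

**Definition 1.** A *macro plan* is a list of macros, each defined as a sequence of actions and earlier macros. It represents the action sequence obtained by expanding the last macro, called the *root*. Its *size* is the total number of symbols in the definitions, and its *length* is the length of the sequence it represents.

We allow definitions with fewer than two symbols. Except for the root, these can be eliminated without increasing the size.

**Lemma 2.** *Let $\omega$ have a macro plan of size $s$. a) Every prefix of $\omega$ has a macro plan of size at most $2s$. b) The sequence $\omega$ has at most $sn$ distinct contiguous subsequences of length $n$ (Charikar et al., 2005).*

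*Proof of a).* Follow the path in the derivation tree from the root to the last action of the prefix. No macro occurs twice on this path, and it suffices to add a truncated copy of each macro that occurs on it. □

We use the FFP([**P**]) and STRIPS formalisms of Bäckström and Jonsson (2012). A *frame* has finite-domain variables and actions whose preconditions and effects are computable in polynomial time. An *instance* adds an initial state and a goal. We fix a binary encoding in which a frame of size at most $n$ has at most $n$ actions and at most $2^n$ states.

A frame is *reversible* if, whenever some action leads from $x$ to $y$, some action leads from $y$ to $x$. It is *bijective* if every action is always applicable and permutes the states. Neither property implies the other.

A polynomial CRAR for a plan is a polynomial-size machine that computes action number $i$ from $i$ in polynomial time. A polynomial CSAR instead outputs the actions in order, in polynomial space and with polynomial delay. A polynomial-size macro plan yields both (Bäckström & Jonsson, 2012, Theorems 29 and 32).

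The main theorem concerns a more general model.

**Definition 3.** A *system* consists of a finite set $S$ of states and actions $1,\dots,d$. For every time $i\ge 0$ it has a goal set $F_i\subseteq S$ and stochastic matrices $P_{i,1},\dots,P_{i,d}$. If action $a$ is taken in state $x$ at time $i$, then the state at time $i+1$ is $y$ with probability $P_{i,a}(x,y)$. An execution of an action sequence *meets the goal* if its state at some time $i$ belongs to $F_i$.

The system need not have a short description.

**Definition 4.** A system is *non-merging* if

$$\sum_{x\notin F_i}P_{i,a}(x,y)\le 1\qquad\text{for all } i,\ \text{all } a \text{ and all } y\notin F_{i+1}.$$

It is *$\tau$-solvable* if, from every state and every starting time, $\tau$ independent uniformly random actions meet the goal with probability at least $1/2$.

For deterministic actions, non-merging means that no action sends two non-goal states to the same non-goal state. Every system with doubly stochastic matrices is non-merging.

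### 2.3 Probability Theory

**Theorem 5** (Tropp, 2011, Corollary 1.3). *Let $Z_1,\dots,Z_m$ be a martingale difference sequence of $d_1\times d_2$ matrices, and let $\mathbb E_{i-1}$ denote expectation given the past at step $i$. Suppose that, with probability one, $\|Z_i\|\le b$ for all $i$ and both $\sum_i\mathbb E_{i-1}Z_iZ_i^\top$ and $\sum_i\mathbb E_{i-1}Z_i^\top Z_i$ have norm at most $\sigma^2$. Then, for all $u\ge0$,*

$$\Pr\Big[\big\|\textstyle\sum_i Z_i\big\|\ge u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).$$

## 3. Replacing Random Walks by Macro Plans

**Theorem 6.** *There is a constant $c$ and a randomized algorithm with the following properties. Given positive integers $d,N,\tau$ and $0<\delta\le 1/2$, let $\Lambda=\lceil c\ln(dN\tau/\delta)\rceil$.*

1. *In expected time polynomial in $d$ and $\Lambda$, the algorithm outputs a macro plan $\mu$ of size $O((d+\Lambda)\Lambda^8)$ and length $O(\Lambda^3\tau^2)$.*
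2. *For every non-merging $\tau$-solvable system with $d$ actions and at most $N$ states, the following holds with probability at least $1-\delta$ over the choice of $\mu$: from every initial state, executing $\mu$ from time $0$ meets the goal with probability at least $1-\delta$.*

In a deterministic system, the last probability is necessarily 1. The proof occupies the rest of this section. We give the construction first and then analyse it one level at a time.

### 3.1 The Construction

Set

$$t=8\Lambda^2,\quad h=2(d+\Lambda),\quad B=16\Lambda^2h,\quad \varepsilon=\frac1{8\Lambda},\quad k=\frac{3B\Lambda}{\varepsilon^2},\quad J=\lceil\log_t(12\tau^2)\rceil .$$

**Construction 7.** Level $0$ consists of the $d$ actions. For $j=1,\dots,J$, level $j$ consists of $k$ macros, generated independently as follows. Start with the empty sequence. At each stage, stop with probability $1/(t+1)$, and otherwise append a uniformly random member of level $j-1$ and continue.

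The root is formed from $32\Lambda$ independent slots. Each slot is empty with probability $1/2$ and otherwise holds a uniformly random member of level $J$.

A macro on level $j\ge1$ has $t$ symbols and length $t^j$ in expectation. Hence the expected size of the macro plan is $Jkt+16\Lambda$, and its expected length is $16\Lambda t^J$.

The algorithm of Theorem 6 repeats Construction 7 until both the size and the length are at most four times their expectations. By Markov's inequality, each attempt is accepted with probability at least $1/2$. The length of the output is thus at most

$$T=64\Lambda t^J=O(\Lambda^3\tau^2).$$

For the analysis, let

$$D=N(T+1),\qquad m=(t+1)\Lambda,\qquad p=(m+3)De^{-\Lambda}.$$

We choose $c$ so large that $\Lambda\ge 8$, $J\le\Lambda$ and

$$4\tau^2p\le\varepsilon,\qquad J\,(kp+4De^{-\Lambda})+De^{-\Lambda}/\delta\le\delta/2. \tag{2}$$

This is possible because $k$, $m$, $J$, $D$ and $1/\varepsilon$ are bounded by a fixed polynomial in $d$, $N$, $\tau$ and $\Lambda$. Part 1 of the theorem follows.

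### 3.2 From One Level to the Next

Each macro will be interpreted as a contraction of dimension at most $D$, with concatenation corresponding to multiplication.

**Definition 8.** A *pool* is a finite list of contractions of a common dimension at most $D$ such that $U=\mathbb E\,L(g)$ is positive definite, where $g$ is a uniformly random member of the list. Its parameters are

$$\gamma=\|U^{-1}\|,\qquad R=\min\{r: L(g)\preceq rU\text{ for all members }g\},\qquad \rho=\big\|\mathbb E\,(I-g)U^{-1}(I-g)^\top\big\|.$$

The pool is *tame* if $\gamma\le26\tau^2$, $R\le 2B$ and $\rho+1\le h$.

The parameter $\gamma$ measures how slow the pool is, and we want to reduce it to a constant. The parameter $R$ measures how much a single member can matter, and it governs how many samples are needed. The trivial bound on $R$ is the size of the pool, and using that bound would force the levels to grow geometrically. This is why we also track $\rho$. It will increase by only about 1 per level, and it lets us renew the bound on $R$ at every level.

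Fix a pool and let $M=\mathbb E\,g$, so that $U=L(M)$. Let $W$ be a random product formed as in Construction 7. That is, $W=I$ with probability $1/(t+1)$, and otherwise $W=gW'$, where $W'$ is a copy of $W$ independent of $g$. The mean $Q=\mathbb E\,W$ satisfies $(t+1)Q=I+tMQ$, or equivalently

$$I-Q=t(I-M)Q. \tag{3}$$

This identity is the reason for using products of random length. It replaces any assumption that $M$ is symmetric.

**Lemma 9.** *The matrix $L(Q)$ is positive definite, and its inverse $K$ satisfies:*

a) $t\,Q^\top UQ+2(I-Q)^\top(I-Q)=K^{-1}$;

b) $QKQ^\top\preceq U^{-1}/t$ *and* $(I-Q)K(I-Q)^\top\preceq I/2$;

c) $\|K\|\le\gamma/t+1/2$.

*Proof.* By (3),

$$t\,Q^\top UQ=Q^\top(I-Q)+(I-Q)^\top Q=Q+Q^\top-2Q^\top Q .$$

Adding $2(I-Q)^\top(I-Q)$ gives $L(Q)$. For every vector $v$, the Cauchy–Schwarz inequality now gives

$$\|v\|^2\le\big(\|Qv\|+\|(I-Q)v\|\big)^2\le\Big(\frac\gamma t+\frac12\Big)\Big(\frac t\gamma\|Qv\|^2+2\|(I-Q)v\|^2\Big)\le\Big(\frac\gamma t+\frac12\Big)v^\top L(Q)v .$$

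This proves positive definiteness, a) and c). By a), we have $\|U^{1/2}QK^{1/2}\|^2\le1/t$ and $\|(I-Q)K^{1/2}\|^2\le1/2$, which is b). □

Define the random positive semidefinite matrices

$$X=K^{1/2}L(W)K^{1/2},\qquad Y=(I-W)K(I-W)^\top .$$

Then $\mathbb E\,X=I$, and $\|Y\|\le\|X\|$ by (1).

**Lemma 10.** $\|\mathbb E\,Y\|\le\rho+1$.

*Proof.* Let $\Phi=\mathbb E\,(W-Q)K(W-Q)^\top$. With probability $1/(t+1)$ we have $W-Q=I-Q$, and otherwise

$$W-Q=(g-I)Q+g(W'-Q).$$

Since $W'-Q$ has mean zero and is independent of $g$, the cross terms vanish, and

$$(t+1)\Phi=(I-Q)K(I-Q)^\top+t\,\mathbb E\,(I-g)QKQ^\top(I-g)^\top+t\,\mathbb E\,g\Phi g^\top .$$

Lemma 9b gives $(t+1)\|\Phi\|\le 1/2+\rho+t\|\Phi\|$, so $\|\Phi\|\le\rho+1/2$. Finally, $\mathbb E\,Y=\Phi+(I-Q)K(I-Q)^\top$, and the last term has norm at most $1/2$. □

**Lemma 11.** *If the pool is tame, then $\Pr[\|X\|>B]\le p$.*

*Proof.* Write $W=g_1\cdots g_\nu$, so the process continues at stages $1,\dots,\nu$ and stops at stage $\nu+1$. We have $\Pr[\nu\ge m]=(t/(t+1))^m\le e^{-\Lambda}$.

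We first turn the partial products into isometries. Take the direct sum of $m+1$ copies of the underlying space, and let $E_0,\dots,E_m$ be the embeddings of the copies. Let $C(g)=(I-g^\top g)^{1/2}$ and let $s_1,s_2,\dots$ be independent uniform signs. Define $V_0=E_0$ and

$$V_i=V_{i-1}g_i+s_iE_iC(g_i)\qquad(1\le i\le\min(\nu,m)).$$

By induction, the range of $V_i$ lies in copies $0,\dots,i$, and we have $V_i^\top V_i=I$ and $E_0^\top V_i=g_1\cdots g_i$. Consequently,

$$(V_i-V_{i-1})^\top(V_i-V_{i-1})=L(g_i),\qquad (V_i-E_0)^\top(V_i-E_0)=L(g_1\cdots g_i). \tag{4}$$

For $1\le i\le m$, let

$$Z_i=\begin{cases}(V_i-V_{i-1})QK^{1/2}&\text{if } i\le\nu,\\ V_{i-1}(I-Q)K^{1/2}&\text{if } i=\nu+1,\\ 0&\text{if } i>\nu+1.\end{cases}$$

We check the conditions of Theorem 5. Condition on the first $i-1$ stages, and assume that the process has not yet stopped, since otherwise $Z_i=0$.

*Mean.* The sign $s_i$ has mean zero, so (3) gives

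$$\mathbb E_{i-1}Z_i=\tfrac1{t+1}V_{i-1}\big[(I-Q)+t(M-I)Q\big]K^{1/2}=0 .$$

*Norm.* For every member $g$ of the pool, Lemma 9a gives

$$\|K^{1/2}Q^\top L(g)QK^{1/2}\|\le R/t\le 2B/t=4h. \tag{5}$$

By (4), we thus have $\|Z_i\|^2\le4h$ if the process continues. If it stops, then $\|Z_i\|^2\le1/2$. Hence $b=2\sqrt h$ is a valid bound.

*First variance.* By (4) and Lemma 9a,

$$\mathbb E_{i-1}Z_i^\top Z_i=\tfrac1{t+1}K^{1/2}\big[(I-Q)^\top(I-Q)+t\,Q^\top UQ\big]K^{1/2}\preceq\tfrac1{t+1}I .$$

The sum over all $m$ stages has norm at most $\Lambda$.

*Second variance.* The sign $s_i$ removes the cross terms, so

$$\begin{aligned}\mathbb E_{i-1}Z_iZ_i^\top={}&\tfrac1{t+1}V_{i-1}\big[(I-Q)K(I-Q)^\top+t\,\mathbb E\,(I-g)QKQ^\top(I-g)^\top\big]V_{i-1}^\top\\&+\tfrac t{t+1}E_i\,\mathbb E\big[C(g)QKQ^\top C(g)\big]E_i^\top .\end{aligned}$$

By Lemma 9b, the first term has norm at most $(\rho+1/2)/(t+1)$. These terms therefore contribute at most $\Lambda h$ in total. The second term has norm at most $4h$, by (5) and $C(g)^2\preceq L(g)$. For different $i$ the second terms are supported on different copies, so their sum also has norm at most $4h$.

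Since $\Lambda\ge8$, we may take $\sigma^2=\frac32\Lambda h$. With $u=3\Lambda\sqrt h$, Theorem 5 gives

$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge u\Big]\le(m+2)D\exp\Big(-\frac{4.5\,\Lambda^2h}{3.5\,\Lambda h}\Big)\le(m+2)De^{-\Lambda}.$$

Thus, with probability at least $1-p$, both $\nu<m$ and $\|\sum_iZ_i\|<u$. In that case the sum telescopes to $(V_\nu-E_0Q)K^{1/2}$, and (4) yields

$$\|X\|^{1/2}=\|(V_\nu-E_0)K^{1/2}\|\le u+\|(I-Q)K^{1/2}\|\le4\Lambda\sqrt h=\sqrt B .\qquad\square$$

**Lemma 12.** *Suppose that the pool is tame, and let $\theta=1+4\varepsilon$. With probability at least $1-kp-4De^{-\Lambda}$, a list of $k$ independent copies of $W$ is a pool whose parameters satisfy*

$$\gamma'\le\theta(\gamma/t+1/2),\qquad R'\le2B,\qquad\rho'\le\theta(\rho+1).$$

*Proof.* Consider first any random matrix $Z$ with $0\preceq Z\preceq BI$ and $\|\mathbb EZ\|\le a$, where $a\ge1$. Then $\|Z-\mathbb EZ\|\le B$ and $\|\mathbb E(Z-\mathbb EZ)^2\|\le Ba$. By Theorem 5, the average of $k$ independent copies of $Z$ is within $\varepsilon a$ of $\mathbb EZ$ in norm, except with probability at most

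$$2D\exp\big(-k\varepsilon^2/(3B)\big)=2De^{-\Lambda}.$$

Let $\tilde X$ and $\tilde Y$ equal $X$ and $Y$ when $\|X\|\le B$, and let them be zero otherwise. Lemma 9c and tameness give $\|K\|\le\tau^2$, so $\|X\|\le4\tau^2$ always holds. Lemma 11 and (2) then give $(1-\varepsilon)I\preceq\mathbb E\tilde X\preceq I$. Lemma 10 gives $\|\mathbb E\tilde Y\|\le\rho+1$.

Apply the first paragraph to $\tilde X$ with $a=1$ and to $\tilde Y$ with $a=\rho+1$, and apply Lemma 11 to each of the copies $W_1,\dots,W_k$. With the stated probability,

$$\|X_i\|\le B\ \text{ for all } i,\qquad \frac1k\sum_iX_i\succeq(1-2\varepsilon)I,\qquad\Big\|\frac1k\sum_iY_i\Big\|\le(1+\varepsilon)(\rho+1).$$

Let $U'=\frac1k\sum_iL(W_i)$. The second inequality says that $U'\succeq(1-2\varepsilon)K^{-1}$. Hence $U'$ is positive definite and $U'^{-1}\preceq K/(1-2\varepsilon)$. Since $(1+\varepsilon)/(1-2\varepsilon)\le\theta$, the bound on $\gamma'$ follows from Lemma 9c, and the bound on $\rho'$ follows from the third inequality. The first inequality gives $L(W_i)\preceq BK^{-1}\preceq2BU'$. □

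### 3.3 From Matrices to Plans

*Proof of Theorem 6.* Only part 2 remains. Fix a system as in the theorem. We make time a part of the state, using the index set

$$\{(x,i): 0\le i\le T,\ x\notin F_i\},$$

which has at most $D$ elements. We may assume that it is nonempty. For each action $a$, let $A_a$ have the entry $P_{i,a}(x,y)$ in row $(x,i)$ and column $(y,i+1)$, and zeros elsewhere. Its row sums are at most 1. Its column sums are also at most 1, because the system is non-merging. Hence $A_a$ is a contraction.

For $\omega=\langle a_1,\dots,a_\ell\rangle$, let $A_\omega=A_{a_1}\cdots A_{a_\ell}$. If $\ell\le T$, then the sum of row $(x,0)$ of $A_\omega$ is the probability that $\omega$ fails to meet the goal from $x$.

*Level 0.* Let $M=\frac1d\sum_aA_a$ and $U=L(M)$. The row sums of $M^\tau$ are at most $1/2$, by $\tau$-solvability, and its column sums are at most 1. Thus $\|M^\tau\|\le1/\sqrt2$. For every unit vector $v$, (1) gives

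$$1-1/\sqrt2\le\|v-M^\tau v\|\le\tau\|v-Mv\|\le\tau\sqrt{v^\top Uv}.$$

So $A_1,\dots,A_d$ is a pool with $\gamma_0\le12\tau^2$. Since $U$ is the average of the matrices $L(A_a)$, we have $R_0\le d$. By (1) we also have $\rho_0\le R_0\le d$.

*Higher levels.* Consider a single attempt of Construction 7. Given the lower levels, the matrices of the macros on level $j+1$ are independent copies of $W$ for the pool of level $j$. We claim that, as long as the event in Lemma 12 occurs at each level,

$$\gamma_j\le\theta^j\big(12\tau^2/t^j+1\big),\qquad R_j\le2B,\qquad\rho_j\le\theta^j(d+j).$$

These bounds hold for $j=0$. Since $\theta^J\le e^{1/2}<2$ and $J\le\Lambda$, they imply that level $j$ is tame whenever $j<J$. Lemma 12 then gives the bounds for $j+1$. Therefore $\gamma_J\le4$, except with probability at most $J(kp+4De^{-\Lambda})$.

*The root.* Suppose that $\gamma_J\le4$. Let $M_J$ be the mean of the last pool and let $H=(I+M_J)/2$. For every unit vector $v$,

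$$\|Hv\|^2=\tfrac14\big(1+\|M_Jv\|^2+2-v^\top L(M_J)v\big)\le\tfrac{15}{16}.$$

Let $\omega$ be the expansion of the root. Taking the expectation over its slots gives $\mathbb E A_\omega=H^{32\Lambda}$, which has norm at most $e^{-\Lambda}$. The sum of all entries of $A_\omega$ thus has expectation at most $De^{-\Lambda}$. This sum is nonnegative, so it exceeds $\delta$ with probability at most $De^{-\Lambda}/\delta$.

By (2), a single attempt therefore produces an entry sum above $\delta$ with probability at most $\delta/2$. Conditioning on acceptance at most doubles this probability. An accepted plan has length at most $T$, so an entry sum of at most $\delta$ bounds its failure probability from every initial state. □

## 4. Classes with Compact Macro Plans

The size in Theorem 6 depends only polylogarithmically on $N$ and $\tau$. It is thus polynomial in $n$ whenever $d$ is polynomial in $n$ and $N,\tau\le2^{\mathrm{poly}(n)}$. For non-merging systems, such a bound on $\tau$ often comes for free.

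### 4.1 Time-Invariant Actions

**Lemma 13.** *Suppose that the actions and the goal do not depend on time, that every action is doubly stochastic with nonzero entries at least $\eta$, and that the goal is reachable from each of the at most $N$ states. Then the system is non-merging and $\lceil2dN^2/\eta\rceil$-solvable.*

*Proof.* The uniform distribution is stationary for the random walk, so every state is recurrent with mean return time at most $N$. Suppose that some action can lead from $x$ to $y$. Each excursion from $x$ begins with this step with probability at least $\eta/d$. By Wald's identity, the expected time to get from $x$ to $y$ is at most $dN/\eta$. A shortest path to the goal has fewer than $N$ steps, so the expected time to meet the goal is at most $dN^2/\eta$. Now apply Markov's inequality. □

We first apply this to ordinary planning. The inverse of a bijective action is a power of that action. In general this does not make inverses available to small macro plans, since the exponent can have exponentially many bits. Theorem 6 does not need them.

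**Theorem 14.** *Given $n$, one can generate in expected polynomial time a macro plan $\mu_n$ of size $O(n^9)$ that has the following property with probability at least $1-2^{-n}$. In every bijective frame of size at most $n$, and from every state $x$, executing $\mu_n$ visits all states reachable from $x$.*

*Consequently, every solvable bijective instance of size $n$ has a plan that is represented by a macro plan of size $O(n^9)$, and hence by a polynomial CRAR.*

*Proof.* Pad each frame with identity actions so that it has exactly $n$ actions. For a frame and a state $y$, consider the system whose states are those reachable from $y$ and whose goal is $\{y\}$. Permutations have finite order, so these are also the states from which $y$ is reachable. By Lemma 13, the system is $2n4^n$-solvable.

There are at most $2^{2n+1}$ such systems. Apply Theorem 6 with $d=n$, $N=2^n$, $\tau=2n4^n$ and $\delta=2^{-3n-1}$, so that $\Lambda=O(n)$, and take a union bound.

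For the second claim, cut the sequence when it first reaches a goal state, apply Lemma 2a, and delete the padding actions. □

The same argument covers noisy actions executed without observations.

**Corollary 15.** *Consider a time-invariant system with $N$ states and $d$ doubly stochastic actions whose nonzero entries are at least $\eta$, and let $0<\delta\le1/2$. There is a macro plan of size $d\cdot\mathrm{polylog}(dN/(\eta\delta))$ that meets the goal with probability at least $1-\delta$ from every state from which the goal is reachable.*

*Proof.* All states are recurrent, so the states that can reach the goal form a closed set. Restrict the system to this set, and apply Lemma 13 and Theorem 6. □

The states need not carry equal weight. Suppose that there are positive integer weights $\pi(x)$ with $\sum_x\pi(x)P_{i,a}(x,y)\le\pi(y)$ for all $i$, $a$ and $y$. Split each state $y$ into $\pi(y)$ copies that are entered with equal probability. The resulting system is non-merging and has the same probabilities of meeting the goal. Theorem 6 thus applies with $N=\sum_x\pi(x)$.

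### 4.2 Changing Environments

In the next result, both the state-transition graph and the goal may be replaced at every step.

**Theorem 16.** *Consider a system with $N$ states and $d$ actions such that, at every time, all actions are permutations, action 1 is the identity, the undirected graph of the available moves is connected, and the goal set is nonempty. Given only $d$, $N$ and $0<\delta\le1/2$, one can generate a macro plan of size $d\cdot\mathrm{polylog}(dN/\delta)$ that, with probability at least $1-\delta$, meets the goal from every initial state.*

*Proof.* The system is non-merging, so it suffices to bound $\tau$. Start a random walk at any state and time. Let $v$ be the row vector whose entry $v(x)$ is the probability of being in $x$ at time $i$ without having met the goal. It vanishes on $F_i$.

A largest entry of $v$ is joined to a zero entry by a simple path with fewer than $N$ edges. The Cauchy–Schwarz inequality along this path gives

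$$\|v\|^2\le N\max_xv(x)^2\le N^2\sum_a\|v-vP_{i,a}\|^2 .$$

Since $P_{i,1}=I$ and all actions preserve the norm,

$$\Big\|\frac1d\sum_avP_{i,a}\Big\|^2=\|v\|^2-\frac1{d^2}\sum_{a<b}\|vP_{i,a}-vP_{i,b}\|^2\le\Big(1-\frac1{d^2N^2}\Big)\|v\|^2 .$$

Setting the entries in $F_{i+1}$ to zero cannot increase the norm. The probability of missing the goal for $\tau$ steps is therefore at most $\sqrt N\exp(-\tau/(2d^2N^2))$. This is at most $1/2$ for $\tau=\lceil d^2N^2\ln(4N)\rceil$, and Theorem 6 applies. □

Once the sequence of graphs and goals is fixed, a plan of polylogarithmic size in $N$ thus catches a moving target in a changing graph. It does so without observing the target, the graph or its own position.

## 5. Limits

We now examine two natural relaxations: allowing a small amount of merging, and allowing preconditions while requiring reversibility.

### 5.1 Erasing One Bit

One might expect Theorem 6 to degrade gradually with the number of states that can be merged. It does not.

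**Theorem 17.** *For every $n\ge1$ there is an FFP([**P**]) instance of size polynomial in $n$, with $2^{O(n)}$ states and two always applicable actions, such that:*

1. *no action sequence maps more than two states to the same state;*
2. *the instance is $2^{O(n)}$-solvable;*
3. *every macro plan that meets the goal from the initial state has size at least $(2^n-1)/n$.*

The instance is a path whose edges are guarded by passwords. A single reusable bit checks the passwords.

**Construction 18.** A state consists of a position $x\in\{0,\dots,2^n-1\}$, a parity bit $e$, a phase $j\in\{1,\dots,n+1\}$ and a flag bit $f$. The *active pairs* are the sets $\{z,z+1\}$ with $0\le z\le2^n-2$ and $z\equiv e\pmod2$. Action $b\in\{0,1\}$ has the following effect.

- If $j\le n$: when $x$ belongs to an active pair $\{z,z+1\}$ and bit $j$ of $z$ differs from $b$, set $f$ to 0. In any case, increment $j$.
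- If $j=n+1$: when $f=1$ and $x$ belongs to an active pair, replace $x$ by the other member of the pair. In any case, flip $e$ and set $f=1$ and $j=1$.

The initial state has $x=e=0$ and $j=f=1$. The goal is $x=2^n-1$.

*Proof of Theorem 17.* Call a pass through the phases $1,\dots,n+1$ a *round*.

For property 1, fix an action sequence. The pair $(e,j)$ evolves bijectively and independently of $x$ and $f$, so a final state determines the initial values of $e$ and $j$. Now fix the initial value of $f$ as well. In each round, including a partial first round, the two members of an active pair produce the same flag. The round therefore either swaps them or fixes both, and so the final position determines the initial position. Hence a state has at most one preimage for each initial value of $f$.

For property 2, note that after at most $n+1$ steps the walk is at the start of a round with $f=1$. From then on, each round applies a uniformly random one of $2^{n+1}$ bijections to the $2^{n+1}$ values of $(x,e)$. The goal is reachable from each of these values, since a round can either cross an active pair or leave $x$ unchanged. Lemma 13, applied to rounds, gives the bound.

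For property 3, observe that a successful sequence must move from $z$ to $z+1$ for every $z\le2^n-2$. The first $n$ actions of such a round spell out $z$. The sequence thus has at least $2^n-1$ distinct contiguous subsequences of length $n$, and Lemma 2b applies. □

### 5.2 Reversible Instances

The next theorem answers the question on reversible instances from Section 7.5 of Bäckström and Jonsson (2012). Its proof uses the guess-and-verify method that underlies their Theorem 20; see also Liberatore (2005).

**Theorem 19.** *If there is a polynomial $q$ such that every solvable reversible STRIPS instance of size $n$ has a plan with a CRAR of size and access time at most $q(n)$, then $\mathbf{PSPACE}=\Sigma_3^p$.*

*Proof.* In the sliding-token problem, tokens occupy an independent set of a graph. A move slides one token along an edge so that the occupied set remains independent. It is **PSPACE**-complete to decide whether a given token can ever be moved (Hearn & Demaine, 2005).

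Use one atom for each vertex. For each edge $uv$, in both directions, introduce an action $\mathit{slide}(u,v)$. It requires that $u$ is occupied, that $v$ is empty and that all other neighbours of $u$ and $v$ are empty. Its effect is to move the token from $u$ to $v$. The action $\mathit{slide}(v,u)$ undoes it, so the frame is reversible. The goal is that the initial vertex of the given token is empty.

Guess a machine of size at most $q(n)$, clocked to $q(n)$ steps, and a length $\ell\le2^{q(n)}$. Regard the initial state as step 0, which sets every atom, and regard the goal as the precondition of step $\ell+1$. The machine represents a plan if and only if both of the following hold:

- it outputs an action for every index $1,\dots,\ell$;
- whenever $i<j$ and step $i$ falsifies a literal required by step $j$, some step strictly between $i$ and $j$ makes that literal true.

This is a $\Pi_2^p$ condition. Under the hypothesis, the sliding-token problem is therefore in $\Sigma_3^p$. □

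The actions in this proof are injective wherever they are applicable. Hence preconditions cannot be allowed in Theorem 14 unless the polynomial hierarchy collapses.

Suppose instead that $\mathit{slide}(u,v)$ and $\mathit{slide}(v,u)$ are combined into one action that performs whichever is applicable and otherwise does nothing. This action is a bijection, and reachability is unchanged. Since plan existence for FFP([**P**]) is in **PSPACE**, it is thus **PSPACE**-complete for bijective instances. Yet these instances have polynomial-size macro plans by Theorem 14.

## 6. Discussion

We comment on what the results mean for planners, relate them to earlier work and list some remaining questions.

### 6.1 Macros and Additional Information

Bäckström and Jonsson (2012, Theorem 38) show that a polynomial amount of information added to a frame cannot make STRIPS planning tractable, unless the polynomial hierarchy collapses. Theorem 14 is consistent with this. The macro plan $\mu_n$ is easy to generate, but we give no efficient way to decide whether it meets the goal, or to find the point where it does. For bijective frames, the whole difficulty of planning lies in computing the effect of a sequence that can be written down in advance.

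The theorem is therefore about representation and execution rather than fast search. An agent that can recognize the goal needs only the grammar and a stack. The resulting plans can be much longer than optimal ones.

### 6.2 Additional Related Work

The closest published results on short hierarchical products concern finite groups. Besides the reachability lemma of Babai and Szemerédi (1984), they include the random generation algorithms of Babai (1991) and Cooperman (2002). Their costs are polynomial in the logarithm of the group order, and they use inverses. The product replacement algorithm (Celler et al., 1995) also forms random products from a small pool. Theorem 6 depends on the logarithm of the number of states instead, and its actions need not generate a group. They may be singular stochastic matrices, and time only moves forward.

Replacing a random walk by a fixed sequence goes back to universal traversal sequences (Aleliunas et al., 1979). Nisan's (1992) generator gives sequences with short descriptions even when states are merged, but those descriptions are programs. Theorem 17 shows that they cannot in general be small grammars.

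Stronger derandomization results are known for permutation actions (Rozenman & Vadhan, 2005; Reingold, Trevisan, & Vadhan, 2006; Hoza, Pyne, & Vadhan, 2021). In derandomized squaring, the number of available blocks is multiplied by the degree of an expander at each doubling. The evident grammar then has size polynomial in the length of the walk. Construction 7 keeps the number of blocks fixed. Random walks on changing graphs were studied by Avin, Koucký, and Lotker (2008), and the estimate of $\tau$ in Theorem 16 is of the kind used there.

Several tools in Section 3 come from elsewhere. Alternating between powering and sparsification is the method of Peng and Spielman (2014), extended to directed graphs by Cohen et al. (2017). The parameter $R$ is a leverage score in the sense of Spielman and Srivastava (2011). Those sparsifiers choose individual edges, whereas a macro must be kept or discarded as a whole, for all states and times at once. Martingales built from a resolvent are familiar from Kipnis and Varadhan (1986), and the isometries in Lemma 11 are a form of the dilation of Sz.-Nagy (1953). The essential additional step is the bound on $\rho$ in Lemma 10, which keeps the leverage scores bounded over all levels.

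### 6.3 Conclusions and Open Questions

If actions are always applicable and do not merge states, then a random walk that succeeds within $\tau$ steps from every state and time can be replaced by a macro plan of size $d\cdot\mathrm{polylog}(dN\tau)$. This gives a criterion for compact macro plans that requires neither a restricted causal graph nor reversibility. It fails as soon as one scratch bit may be erased.

We have not tried to minimize the exponent of $\Lambda$ in the size bound. We also do not know whether the quadratic dependence of the length on $\tau$ is necessary. Theorem 6 assumes that the random walk has a chance to succeed from every starting time, and it remains open whether a similar result holds for a single opportunity with a fixed deadline. Finally, the plan $\mu_n$ of Theorem 14 is correct with overwhelming probability, but we do not know how to construct such a plan deterministically in polynomial time.
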